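\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[sort&compress,numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\convd}{\xrightarrow{\mathcal{D}}}
\newcommand{\convp}{\xrightarrow{P}}
\newcommand{\bt}{\bm\theta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{assumption}[theorem]{\bf Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{\bf Example}

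\begin{document}
\title{An elementary proof of asymptotic normality for birth-death processes with composite birth mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the limit theorems of Lalovic, Georgiou and Kiss for finite birth-death processes with several unobserved birth mechanisms. These theorems state that, under the $Q$-process law, the conditional maximum likelihood estimator and a quasi-maximum likelihood estimator are consistent and asymptotically normal.

The proof uses two facts about the process: a likelihood ratio has mean one, and the upward and downward jumps between two neighbouring states alternate. One exact identity for the estimating equation then gives consistency and normality for both estimators. No ergodic theorem, martingale theory, uniform law of large numbers or general theorem on estimators is used.

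The argument also shows that the global identifiability assumption can be dropped, and it corrects a transposition in the formula for the Godambe information.
\end{abstract}

\section{Introduction}\label{sec:intro}
An infection may be passed on by a single contact or by a group of individuals acting together~\cite{Iacopini}. In a fully mixed population the number of infected individuals is then a birth-death process, and its birth rate is a sum with one term for each mode of transmission. A record of this number does not say which mode caused a given infection. Moreover, long records come only from outbreaks that have not died out. The standard model for such long-surviving trajectories is the $Q$-process, a Doob $h$-transform of the original chain~\cite{DarrochSeneta,CMS}.

Lalovic, Georgiou and Kiss~\cite{LGK} showed that the separate transmission rates can be recovered from one trajectory of the $Q$-process. Their main results, Theorems~6.5 and~6.6 of~\cite{LGK}, give consistency and asymptotic normality of a conditional maximum likelihood estimator (MLE) and of a computationally cheaper quasi-maximum likelihood estimator (QMLE). Their proof derives a uniform law of large numbers from the ergodic theorem and gives a separate consistency argument for each estimator. For normality, it bounds derivatives up to order three and invokes the counting-process theory of~\cite[Chapter~VI]{ABGK}, which rests on a martingale central limit theorem.

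These results belong to a long line of work. Large-sample likelihood theory for continuously observed Markov chains goes back to Billingsley~\cite{Billingsley} and Albert~\cite{Albert}, and Wolff~\cite{Wolff} applied it to ergodic birth-death queues. Jacod and S{\o}rensen~\cite{JS} give a concise general treatment of estimating equations, in which a limit law for the estimating function and uniform convergence of its derivative are hypotheses to be checked.

This article proves the two theorems directly from the density of a sample path. Its ingredients have well-known sources. That normality can be read off from a likelihood ratio having mean one is an idea of Le Cam~\cite[Chapter~6]{LeCamYang}, explained in an accessible form by Geyer~\cite{Geyer}. Tilting each jump rate separately, and balancing the flow into and out of a set of states, are standard in the large deviation theory of Markov chains~\cite{BFG,BaratoChetrite}. Linearising the residuals of an estimating equation while leaving its weights untouched is familiar from the generalised method of moments~\cite{NeweyMcFadden}, and Birch~\cite{Birch} showed that first derivatives suffice in multinomial models. The use of Brouwer's theorem to produce a root is due to Aitchison and Silvey~\cite{AitchisonSilvey}.

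Our contribution is to arrange these ideas so that no limit theory for Markov chains is needed. On a finite state space, the non-linear part of a local log-likelihood ratio is bounded by a constant. The mean-one identity therefore controls the jump counts \emph{before} any law of large numbers is known. The law of large numbers follows from this control, and a second use of the same identity gives the Gaussian limit.

Section~\ref{sec:model} describes the model and summarises the results. Section~\ref{sec:lik} defines the estimators, Section~\ref{sec:asymptotic} states the theorems, and Section~\ref{sec:discussion} compares the proof with earlier ones. The complete proof is in Appendix~\ref{app:proofs}. Appendix~\ref{app:godambe}, which the proof does not use, shows that the Godambe matrix of~\cite{LGK} needs a correction.

\section{Model and main results}\label{sec:model}
The setting is that of~\cite{LGK}. We index rates by transitions, so that births and deaths can be handled together.

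\subsection{Running example: the simplicial SIS epidemic}
Suppose that $k$ of $N$ individuals are infected. Each infected individual recovers at rate $\mu$, and for $i=1,\dots,K$ each set of $i$ infected individuals infects each susceptible at rate $\beta_i$. The infected count then falls by one at rate $\mu k$ and rises by one at rate $\sum_{i=1}^K\beta_i\binom ki(N-k)$.

\subsection{The composite model and its \texorpdfstring{$Q$}{Q}-process}
In general we consider a chain on $\{0,\dots,N\}$, $N\ge2$, with birth and death rates
\[
\lambda_k=\sum_{i=1}^K\beta_if_i(k),\qquad \mu_k=\mu\,r(k).
\]
The functions $f_i$ and $r$ are known and non-negative, with $f_i(0)=f_i(N)=r(0)=0$ and $r(k)>0$ for $k\ge1$. The parameter is $\bt=(\beta_1,\dots,\beta_K,\mu)^\top\in\Theta$, and its true value is $\bt_0\in\Theta$. Let $Q^+(\bt)$ be the generator with the row and column of the absorbing state $0$ removed.

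\begin{assumption}[Admissible parameters]\label{ass:adm}
The set $\Theta\subset\R^K\times(0,\infty)$ is open, and $\lambda_1,\dots,\lambda_{N-1}$ are positive for every $\bt\in\Theta$.
\end{assumption}

This makes $Q^+(\bt)$ irreducible, and it is implied by Assumption~4.1 of~\cite{LGK}. The individual $\beta_i$ need not be positive, so the enlarged parameter set used there to test $\beta_i=0$ is also covered.

By the Perron--Frobenius theorem, the eigenvalue $\gamma(\bt)$ of $Q^+(\bt)$ with largest real part is real and algebraically simple, and it has a strictly positive right eigenvector $h_{\bt}$. Let
\[
\cE=\{(k,l):1\le k,l\le N,\ |k-l|=1\}
\]
be the set of transitions between non-zero states. The $Q$-process is the birth-death chain on $\{1,\dots,N\}$ with rates
\begin{equation}\label{eq:rates}
q_e(\bt)=Q^+_{kl}(\bt)\,\frac{h_{\bt}(l)}{h_{\bt}(k)}>0,\qquad e=(k,l)\in\cE.
\end{equation}
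These rates are smooth in $\bt$ (Lemma~\ref{lem:smooth}). We write $\widetilde{\mathbb P}_{\bt}$ for the law of the $Q$-process, with an arbitrary fixed initial distribution.

Put $q^0_e=q_e(\bt_0)$. The invariant law at $\bt_0$ is the positive probability vector $\pi$ determined by detailed balance,
\begin{equation}\label{eq:balance}
\pi_k\,q^0_{k,k+1}=\pi_{k+1}\,q^0_{k+1,k},\qquad k=1,\dots,N-1.
\end{equation}
A quantity indexed by states is evaluated at a transition through its starting state. Thus $\pi_e=\pi_k$ for $e=(k,l)$, and $m_e:=\pi_eq^0_e$ is the stationary flow along $e$.

\subsection{Main results}
One trajectory is observed on $[0,T]$. We prove the following under $\widetilde{\mathbb P}_{\bt_0}$, as $T\to\infty$.
\begin{enumerate}
\item The conditional MLE is consistent and asymptotically normal, with covariance the inverse of the Fisher information $\cI$.
\item The QMLE is consistent and asymptotically normal, with covariance the inverse of the Godambe information $\cG$.
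\end{enumerate}
The precise statements are Theorems~\ref{thm:mle} and~\ref{thm:qmle}.

\section{Likelihood, scores, and estimators}\label{sec:lik}
Let $N_e$ be the number of transitions of type $e$ during $[0,T]$, and let $T_k$ be the time spent in state $k$. By our convention, $T_e=T_k$ for $e=(k,l)$.

\paragraph{Density of a path.}
Consider a chain with any positive rates $(c_e)_{e\in\cE}$. A stay of length $s$ at $k$ that ends with a jump to $l$ has density $c_{kl}\exp(-s\sum_{j}c_{kj})$, where $j$ runs over the neighbours of $k$. The last, unfinished stay contributes the exponential factor alone. Given its initial state, the path therefore has density
\begin{equation}\label{eq:density}
\prod_{e\in\cE}c_e^{N_e}\exp(-c_eT_e).
\end{equation}
The reference measure is counting measure for the sequence of states and Lebesgue measure for the jump times, so it does not depend on the rates.

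\paragraph{Full and working scores.}
The conditional log-likelihood is $\widetilde\ell_T(\bt)=\sum_e[N_e\log q_e(\bt)-q_e(\bt)T_e]$. Its gradient $U_T$ and the working score $\bar U_T$ of~\cite{LGK} are
\begin{align}
U_T(\bt)&=\sum_{e}g_e(\bt)\bigl(N_e-q_e(\bt)T_e\bigr), & g_e&=\nabla\log q_e,\label{eq:score}\\
\bar U_T(\bt)&=\sum_{e}\bar g_e(\bt)\bigl(N_e-q_e(\bt)T_e\bigr), & \bar g_e&=\nabla\log Q^+_e.\label{eq:working}
\end{align}
Explicitly, $\bar g_{k,k+1}=(f_1(k),\dots,f_K(k),0)^\top/\lambda_k$ and $\bar g_{k,k-1}=(0,\dots,0,1/\mu)^\top$. These sums are the integrals of~\cite[Section~5]{LGK}, grouped by transition. A conditional MLE is a zero of $U_T$, and a QMLE is a zero of $\bar U_T$.

\paragraph{Information matrices.}
With all weights evaluated at $\bt_0$, set
\begin{equation}\label{eq:info}
\cI=\sum_em_e\,g_eg_e^\top,\qquad
\cJ=\sum_em_e\,\bar g_e\bar g_e^\top,\qquad
\cH=\sum_em_e\,g_e\bar g_e^\top.
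\end{equation}
These three matrices agree with those of~\cite[Section~5.2]{LGK}. When $\cJ$ is invertible, the Godambe information is
\begin{equation}\label{eq:godambe}
\cG=\cH\cJ^{-1}\cH^\top.
\end{equation}

\begin{remark}\label{rem:transpose}
The formula printed in~\cite{LGK} is $\cH^\top\cJ^{-1}\cH$. This would be the usual expression if $\cH$ were minus the limiting Jacobian of $\bar U_T/T$. That matrix is $\cH^\top$, as the proof of Proposition~B.5 in~\cite{LGK} notes, and substituting it gives~\eqref{eq:godambe}. Either product is positive definite exactly when $\cH$ is invertible, so no hypothesis changes. The limiting covariance does change, and Example~\ref{ex:transpose} shows that the printed version is incorrect in general.
\end{remark}

\section{Asymptotic properties of the estimators}\label{sec:asymptotic}
Each estimator needs one non-degeneracy condition. The two conditions are Assumptions~6.2 and~6.3 of~\cite{LGK}.

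\begin{assumption}[Non-degeneracy for the MLE]\label{ass:mle}
The matrix $\cI$ is positive definite.
\end{assumption}

\begin{assumption}[Non-degeneracy for the QMLE]\label{ass:qmle}
The matrix $\cG$ is well defined and positive definite. Equivalently, $\cJ$ and $\cH$ are invertible.
\end{assumption}

All limits below are taken under $\widetilde{\mathbb P}_{\bt_0}$ as $T\to\infty$, and \emph{with high probability} means with probability tending to one.

\begin{theorem}[Limit theorem for the conditional MLE]\label{thm:mle}
Under Assumptions~\ref{ass:adm} and~\ref{ass:mle}, there is a closed ball $B\subset\Theta$ of positive radius, centred at $\bt_0$, with the following properties. With high probability, $U_T$ has a zero in $B$. Every estimator $\widetilde{\bt}_T$ that is, with high probability, a zero of $U_T$ in $B$ satisfies
\[
\widetilde{\bt}_T\convp\bt_0,\qquad
\sqrt T\bigl(\widetilde{\bt}_T-\bt_0\bigr)\convd\cN(0,\cI^{-1}).
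\]
\end{theorem}

\begin{theorem}[Limit theorem for the QMLE]\label{thm:qmle}
Under Assumptions~\ref{ass:adm} and~\ref{ass:qmle}, there is a closed ball $B\subset\Theta$ of positive radius, centred at $\bt_0$, with the following properties. With high probability, $\bar U_T$ has a zero in $B$. Every estimator $\bar{\bt}_T$ that is, with high probability, a zero of $\bar U_T$ in $B$ satisfies
\[
\bar{\bt}_T\convp\bt_0,\qquad
\sqrt T\bigl(\bar{\bt}_T-\bt_0\bigr)\convd\cN(0,\cG^{-1}).
\]
\end{theorem}

Theorems~6.5 and~6.6 of~\cite{LGK} concern roots in a sufficiently small compact neighbourhood of $\bt_0$. Any such neighbourhood contained in $B$ is covered above, so both theorems follow, the second with the correction of Remark~\ref{rem:transpose}. They also assume that $\bt\mapsto(q_e(\bt))_{e\in\cE}$ is injective on $\Theta$ (Assumption~6.1 there), which we do not need. The proofs are in Appendix~\ref{app:proofs}.

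\section{Discussion}\label{sec:discussion}
A proof of these theorems has to establish a limit law for the data and then transfer it to the estimators. Both steps are simplified here.

For the first step, \cite{LGK} relies on the ergodic theorem, a law of large numbers for counting processes and a martingale central limit theorem. One could instead quote the limit theorem for transition counts from~\cite{Albert,Billingsley}, but that theorem contains all the probabilistic work. Lemma~\ref{lem:data} proves this classical statement from the density~\eqref{eq:density}. It uses no stochastic integrals, regeneration times, random time changes or mixing estimates.

For the second step, the arguments of~\cite{LGK,ABGK,JS} first prove consistency and then expand the whole estimating function, which requires uniform control of its derivative. Combining the implicit function theorem with the delta method also requires differentiating the weights. Proposition~\ref{prop:roots} expands only the rates, and does so exactly. The weights need only be continuous, the two estimators become two instances of one statement, and existence, consistency and normality are read from the single equation~\eqref{eq:fixed}.

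The method has limitations. The deterministic bound in Lemma~\ref{lem:data} uses the finiteness of the state space and is not available for unbounded rates. Also, like the theorems of~\cite{LGK}, ours concern roots near $\bt_0$ and say nothing about distant ones. For the MLE, Remark~\ref{rem:max} covers maximisers over compact neighbourhoods of any size.

\appendix
\section{Proofs of the limit theorems}\label{app:proofs}
Assumption~\ref{ass:adm} is in force, and $\E$ denotes expectation under $\widetilde{\mathbb P}_{\bt_0}$. From the theory of weak convergence we use Slutsky's lemma and the continuity theorem for moment generating functions~\cite{Curtiss,Kozakiewicz}: if random vectors $Y_T$ satisfy $\E\exp(a^\top Y_T)\to\exp(\frac12a^\top\Sigma a)$ for every real vector $a$, then $Y_T\convd\cN(0,\Sigma)$. Brouwer's theorem, that a continuous map of a closed Euclidean ball into itself has a fixed point, is used only for the existence of a root.

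\subsection{Rates, occupation times, and jump counts}

\begin{lemma}[Smoothness of the rates]\label{lem:smooth}
Each $q_e$ is a smooth function on $\Theta$.
\end{lemma}

\begin{proof}
The number $\gamma(\bt)$ is the largest real part of a root of the characteristic polynomial of $Q^+(\bt)$, so it is continuous in $\bt$. As it is a simple root, it is smooth by the implicit function theorem. Normalise $h_{\bt}(1)=1$ and put $h_{\bt}(0)=0$. The eigenvector equations
\[
\lambda_kh_{\bt}(k+1)=\bigl(\lambda_k+\mu_k+\gamma(\bt)\bigr)h_{\bt}(k)-\mu_kh_{\bt}(k-1),\qquad 1\le k<N,
\]
show by induction that each $h_{\bt}(k)$ is smooth. Now use~\eqref{eq:rates}.
\end{proof}

The data enter the scores only through the two vectors
\[
p_T=\Bigl(\frac{T_k}{T}\Bigr)_{1\le k\le N},\qquad
Z_T=\Bigl(\frac{N_e-q^0_eT_e}{\sqrt T}\Bigr)_{e\in\cE}.
\]

\begin{lemma}[Limit law of the data]\label{lem:data}
We have $p_T\convp\pi$ and $Z_T\convd\cN\bigl(0,\operatorname{diag}(m_e)\bigr)$.
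\end{lemma}

\begin{proof}
Fix $a\in\R^{\cE}$ and let $T\ge1$. The likelihood ratio of the rates $q^0_e\exp(a_e/\sqrt T)$ against the rates $q^0_e$ has mean one. By~\eqref{eq:density}, this says that
\begin{equation}\label{eq:meanone}
\E\exp\bigl(a^\top Z_T-V_T\bigr)=1,\qquad
V_T=\sum_eq^0_eT_e\Bigl(\exp\frac{a_e}{\sqrt T}-1-\frac{a_e}{\sqrt T}\Bigr).
\end{equation}
The last bracket is non-negative, and its power series shows that it is at most $T^{-1}\exp|a_e|$. Since $T_e\le T$, we get $0\le V_T\le C_a:=\sum_eq^0_e\exp|a_e|$. Hence
\begin{equation}\label{eq:mgfbound}
\E\exp(a^\top Z_T)\le\exp(C_a)\qquad\text{for all }T\ge1.
\end{equation}
Taking $a$ to be plus or minus a coordinate vector, Markov's inequality shows that $Z_T$ is bounded in probability.

\emph{Occupation times.} It follows that $N_e/T-q^0_eT_e/T\convp0$ for each $e$. The jumps $k\to k+1$ and $k+1\to k$ alternate along the path, so $|N_{k,k+1}-N_{k+1,k}|\le1$. Therefore $q^0_{k,k+1}\,p_{T,k}-q^0_{k+1,k}\,p_{T,k+1}\convp0$. Dividing by the common value of the two sides of~\eqref{eq:balance} gives
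\[
\frac{p_{T,k}}{\pi_k}-\frac{p_{T,k+1}}{\pi_{k+1}}\convp0,\qquad k=1,\dots,N-1.
\]
The ratios $p_{T,k}/\pi_k$ have $\pi$-weighted average $1$, so each of them tends to $1$ in probability.

\emph{Jump counts.} We now know that $V_T\convp V:=\frac12\sum_em_ea_e^2$. By~\eqref{eq:meanone}, the Cauchy--Schwarz inequality, and~\eqref{eq:mgfbound} applied to $2a$,
\begin{align*}
\bigl|\exp(-V)\,\E\exp(a^\top Z_T)-1\bigr|^2
&=\Bigl|\E\bigl[\exp(a^\top Z_T)\bigl(\exp(-V)-\exp(-V_T)\bigr)\bigr]\Bigr|^2\\
&\le\exp(C_{2a})\;\E\bigl[\bigl(\exp(-V)-\exp(-V_T)\bigr)^2\bigr].
\end{align*}
The right-hand side tends to $0$ by bounded convergence. Thus $\E\exp(a^\top Z_T)\to\exp(\frac12\sum_em_ea_e^2)$ for every $a$, and the continuity theorem completes the proof.
\end{proof}

\subsection{Consistency and asymptotic normality}

\begin{proposition}[Roots of a weighted estimating equation]\label{prop:roots}
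Let $w_e:\Theta\to\R^{K+1}$, $e\in\cE$, be continuous, and set
\begin{gather*}
F_T(\bt)=\sum_ew_e(\bt)\bigl(N_e-q_e(\bt)T_e\bigr),\\
A_0=\sum_em_e\,w_e(\bt_0)g_e(\bt_0)^\top,\qquad
S=\sum_em_e\,w_e(\bt_0)w_e(\bt_0)^\top.
\end{gather*}
If $A_0$ is invertible, there is a closed ball $B\subset\Theta$ of positive radius, centred at $\bt_0$, with the following properties. With high probability, $F_T$ has a zero in $B$. Every estimator $\bt_T$ that is, with high probability, a zero of $F_T$ in $B$ satisfies
\[
\bt_T\convp\bt_0,\qquad \sqrt T(\bt_T-\bt_0)\convd\cN\bigl(0,A_0^{-1}SA_0^{-\top}\bigr).
\]
\end{proposition}

\begin{proof}
On a ball in $\Theta$ centred at $\bt_0$ we can write
\[
q_e(\bt)-q^0_e=d_e(\bt)^\top(\bt-\bt_0),\qquad
d_e(\bt)=\int_0^1\nabla q_e\bigl(\bt_0+s(\bt-\bt_0)\bigr)\,ds.
\]
Here $d_e$ is continuous and $d_e(\bt_0)=q^0_e\,g_e(\bt_0)$. Let $W(\bt)$ be the matrix with columns $w_e(\bt)$, and for $p\in\R^N$ let $A(\bt,p)=\sum_ep_e\,w_e(\bt)d_e(\bt)^\top$. Substitution gives the exact identity
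\[
T^{-1/2}F_T(\bt)=W(\bt)Z_T-A(\bt,p_T)\,\sqrt T(\bt-\bt_0).
\]

The function $A$ is continuous and $A(\bt_0,\pi)=A_0$. Choose closed balls $B$ about $\bt_0$ and $B'$ about $\pi$, of positive radii, such that $A$ is invertible on $B\times B'$. On this compact set $L=A^{-1}W$ is continuous, so its operator norm is at most a constant $C$. By Lemma~\ref{lem:data}, $p_T\in B'$ with high probability. On that event, a point $\bt\in B$ is a zero of $F_T$ if and only if
\begin{equation}\label{eq:fixed}
\bt=\bt_0+T^{-1/2}L(\bt,p_T)\,Z_T.
\end{equation}

For every $\bt\in B$, the right-hand side of~\eqref{eq:fixed} lies within $C\|Z_T\|/\sqrt T$ of $\bt_0$, and this bound tends to $0$ in probability. With high probability the right-hand side therefore maps $B$ continuously into itself, and Brouwer's theorem gives a zero. The same bound shows that $\bt_T\convp\bt_0$. Consequently $L(\bt_T,p_T)\convp A_0^{-1}W(\bt_0)$, where we set $L=0$ outside $B\times B'$. With high probability,
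\[
\sqrt T(\bt_T-\bt_0)=L(\bt_T,p_T)\,Z_T.
\]
By Lemma~\ref{lem:data} and Slutsky's lemma, this converges to the centred normal law with covariance
\[
A_0^{-1}W(\bt_0)\operatorname{diag}(m_e)W(\bt_0)^\top A_0^{-\top}=A_0^{-1}SA_0^{-\top}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Apply Proposition~\ref{prop:roots} with $w_e=g_e$, which is continuous by Lemma~\ref{lem:smooth}. Then $F_T=U_T$ and $A_0=S=\cI$, so the covariance is $\cI^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qmle}]
Apply Proposition~\ref{prop:roots} with $w_e=\bar g_e$. Then $F_T=\bar U_T$, $A_0=\cH^\top$ and $S=\cJ$, so the covariance is $\cH^{-\top}\cJ\cH^{-1}=\cG^{-1}$.
\end{proof}

\begin{remark}[Maximisers]\label{rem:max}
The theorems concern roots, but Lemma~\ref{lem:data} also recovers the auxiliary result on maximisers in~\cite[Proposition~B.2]{LGK}, by the usual Hellinger-distance bound. Let $\bt_T$ maximise $\widetilde\ell_T$ over a compact neighbourhood $D\subset\Theta$ of $\bt_0$, and suppose that no other point of $D$ has the same rates as $\bt_0$. Put $u_e=(q_e(\bt_T)/q^0_e)^{1/2}-1$. Since $\log(1+u_e)\le u_e$,
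\[
0\le\widetilde\ell_T(\bt_T)-\widetilde\ell_T(\bt_0)
\le\sum_e\bigl[2N_eu_e-q^0_eT_e(2u_e+u_e^2)\bigr]
=2\sqrt T\,u^\top Z_T-\sum_eq^0_eT_eu_e^2.
\]
Hence $\|u\|\min_e(q^0_eT_e/T)\le2\|Z_T\|/\sqrt T$, so $u\convp0$. By compactness, $\bt_T\convp\bt_0$. With high probability $\bt_T$ is then an interior maximiser and so a zero of $U_T$. Under Assumption~\ref{ass:mle}, Theorem~\ref{thm:mle} applies to it.
\end{remark}

\section{The order of the factors in the Godambe information}\label{app:godambe}
The two products in Remark~\ref{rem:transpose} already differ for an epidemic among three individuals.

\begin{example}\label{ex:transpose}
Take the simplicial SIS model with $N=3$ and $K=2$, so that $\lambda_1=2\beta_1$, $\lambda_2=2\beta_1+\beta_2$ and $\mu_k=\mu k$. At $\bt_0=(\frac12,2,4)^\top$,
\[
Q^+=\begin{pmatrix}-5&1&0\\8&-11&3\\0&12&-12\end{pmatrix}
\]
has $\gamma=-3$, with right eigenvector $h=(3,6,8)^\top$ and left eigenvector $v=(12,3,1)^\top$. Hence $(q^0_{12},q^0_{21},q^0_{23},q^0_{32})=(2,4,4,9)$ and $\pi=(18,9,4)/31$, and every $m_e$ equals $36/31$.

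Differentiating $Q^+h=\gamma h$ and multiplying by $v^\top$ gives $\partial\gamma=v^\top(\partial Q^+)h/(v^\top h)$, so $\nabla\gamma=(42,3,-30)^\top/31$. The first and last eigenvector equations read $q_{12}=2\beta_1+\mu+\gamma$ and $q_{32}=3\mu+\gamma$, which determine $g_{12}$ and $g_{32}$. By~\eqref{eq:rates}, $g_{kl}+g_{lk}=\bar g_{kl}+\bar g_{lk}$, which determines the other two weights:
\[
\begin{array}{c|cccc}
e&(1,2)&(2,1)&(2,3)&(3,2)\\ \hline
\bar g_e^\top&(2,0,0)&(0,0,1/4)&(2/3,1/3,0)&(0,0,1/4)\\
372\,g_e^\top&(624,18,6)&(120,-18,87)&(192,120,9)&(56,4,84)
\end{array}
\]
From~\eqref{eq:info},
\[
\cH=\frac{3}{961}\begin{pmatrix}1376&64&44\\116&40&-7/2\\18&3&171/4\end{pmatrix},\qquad
\cJ=\frac1{31}\begin{pmatrix}160&8&0\\8&4&0\\0&0&9/2\end{pmatrix}.
\]
Both matrices are invertible. In particular the $g_e$ span $\R^3$, so $\bt\mapsto(q_e(\bt))_e$ is injective near $\bt_0$. All hypotheses of~\cite[Theorem~6.6]{LGK} therefore hold when $\Theta$ is a small open ball about $\bt_0$. With $\kappa=9/62^3$, the diagonal entries corresponding to $\mu$ are
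\[
(\cH\cJ^{-1}\cH^\top)_{33}=3275\,\kappa,\qquad
\cI_{33}=3276\,\kappa,\qquad
(\cH^\top\cJ^{-1}\cH)_{33}=3418\,\kappa.
\]
The two products differ, so by Theorem~\ref{thm:qmle} the limiting covariance of the QMLE is not $(\cH^\top\cJ^{-1}\cH)^{-1}$. Indeed, that formula would assign more information to the working score than to the full score in this entry. \qed
\end{example}

\end{document}
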